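# From Link Prediction to Linear Community Detection by Averaging: A Short Proof of the Finite-Sample Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Wang and He (2026) proved that, in the stochastic block model (SBM), any bounded encoder–decoder with small held-out link-prediction (LP) excess risk has embeddings on which a linear classifier recovers the communities. The technical core of their proof is a covering argument that compares the score error on held-out pairs with the error on all pairs. We replace it by one application of Jensen's inequality. Once the two factors of the squared error are given separate parameters, the sampling deviation at any parameter value equals its average over a translate of the parameter set. A single integral then controls all models, and only Hoeffding's bound for a fixed function is needed. We obtain both parts of the theorem under the original hypotheses, with no logarithm in the statistical term and with failure probability $1/n$ in place of $3/n$.

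## 1 Introduction

LP pretraining fits node embeddings to predict which pairs of nodes are joined by an edge (Kipf and Welling, 2016). Chen et al. (2026) explain why such embeddings can also classify nodes. In the SBM (Holland et al., 1983), they bound the error of two linear classifiers by the held-out LP excess risk plus a vanishing term. One classifier uses the true community prototypes, and the other estimates them from a few labels.

Only one step of their argument is laborious. The risk involves a random subset of the node pairs, while the classifiers involve all pairs. Since the trained model may depend on that subset, the comparison must hold for all bounded models at once. Chen et al. obtain it by discretizing the parameters and tracking the resulting error. We ask: **can the comparison for all models be read off directly from the bound for a fixed one?**

It can, because the decoder is bilinear. Independent centered perturbations of the factors of a product leave its mean unchanged, even when the perturbations are as large as the factors. Every model is therefore an exact average over a large part of one fixed set. The resulting guarantee has the form

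$$
\text{classification error}\;\lesssim\;\frac1{\Delta_s^2}\left[\frac{\text{LP excess risk}}{\mu_B}+B^2\sqrt{\frac d{\tau n}}\right].
$$

Here $n$ counts the nodes, $d$ is the embedding dimension, $\tau$ is the held-out fraction, $B$ bounds the scores, $\mu_B$ is the curvature of the loss, and $\Delta_s$ measures community separation.

**Contributions.**

**(1) A direct proof of the uniform comparison (Lemma 3, App. C).** The proof combines an exact averaging identity with the fact that doubling a body in $\mathbb R^D$ multiplies its volume by $2^D$. It has no net, Lipschitz estimate, discretization error or case distinction.

**(2) The full theorem in a sharper form (Thm. 6).** The factor $\log(nBRW_{\max})$ disappears and the constant is explicit. The only quoted results are the scalar Hoeffding and Bernstein bounds for sampling without replacement, versions of which the original proof also uses.

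**Scope and limitations.** The simplification is in Step 2 below. The other steps were already short. They follow Chen et al. and are proved here in full, so no lemma of that paper is assumed. The guarantee remains conditional on the risk reached by training. Our numerical constant is large and has not been optimized.

## 2 Related Work

**Pretraining guarantees in the SBM.** Davison et al. (2024) establish consistent community recovery from node2vec embeddings. The theorem studied here, including its classifiers and its reduction to squared score error, belongs to Chen et al. (2026), and we know of no other proof of it. Their uniform comparison (their Apps. C and E) builds nets for the embeddings, the decoder matrix and the bias, and proves Lipschitz bounds for the score and its squared error. It then selects a mesh, treats $d\ge2n$ separately, takes a union bound and absorbs the discretization error. App. C below replaces all of these steps.

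**Uniform bounds for matrix completion.** Bounded bilinear score matrices have bounded max-norm, so a comparison of this type can also be derived from the theory of Srebro and Shraibman (2005); see Foygel and Srebro (2011) and Cai and Zhou (2013). That route removes the dependence on $d$. It rests on Grothendieck's inequality, symmetrization, contraction, concentration of a supremum, and a passage to sampling without replacement. Heiman et al. (2014) instead combine the max-norm with a spectral gap of the sampling graph, which for a random mask needs its own proof. Our proof of Theorem 6 uses none of these tools.

**Averaging in place of nets.** Controlling a supremum by smoothing is the PAC-Bayesian method, developed for quadratic forms by Audibert and Catoni (2011), Oliveira (2016), and Catoni and Giulini (2017). Mai and Alquier (2015) apply PAC-Bayesian bounds to a Bayesian matrix-completion estimator. The closest argument is that of Zhivotovskiy (2024, Sec. 2.1), who bounds a sample covariance matrix by averaging a bilinear form over two independent balls. We take that device from his work and apply it to a product of two residuals, which is affine in each of $4n+2$ blocks of variables. With uniform measures, the entropy inequality behind the method reduces to an inclusion of sets, and we argue from that inclusion directly.

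## 3 Theoretical Framework

### 3.1 Setting and Definitions

We use the setting of Chen et al. (2026). Let $n\ge2$, let $\mathcal I=\{(i,j):1\le i<j\le n\}$, and write $\operatorname{avg}_Jf$ for the average of $f$ over a finite set $J$.

**Stochastic block model.** The nodes carry fixed labels $c_i\in[K]$. Community $\mathcal C_a=\{i:c_i=a\}$ has size $\pi_an$, where $\pi_a\ge\pi_{\min}>0$. The edge indicators $A_{ij}$, $(i,j)\in\mathcal I$, are independent Bernoulli variables with means $p_{c_ic_j}$, where $p_{ab}=p_{ba}\in(0,1)$.

**Masking.** For $\tau\in(0,1)$, the held-out set $\mathcal H$ is a uniformly random subset of $\mathcal I$ of size $\lceil\tau\binom n2\rceil$. In particular, $|\mathcal H|\ge\tau n^2/4$.

**Encoder and bilinear decoder.** A model is a triple $(Z,W,\hat b)$. The rows $z_i^\top$ of $Z\in\mathbb R^{n\times d}$ are the outputs of the encoder, $W$ is a symmetric $d\times d$ matrix, and $\hat b\in\mathbb R$. Its score matrix $S$ has entries

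$$
s_{ij}=\hat b+z_i^\top Wz_j,\qquad i,j\in[n].
$$

**LP risk.** Let $\sigma(s)=1/(1+e^{-s})$. The binary cross-entropy loss is $\ell(s;p)=\log(1+e^s)-ps$, and the population held-out risk is

$$
R^{\mathcal P}_{\mathcal H}(S)=\operatorname{avg}_{(i,j)\in\mathcal H}\ell(s_{ij};p_{c_ic_j}).
$$

**Assumption 1 (Boundedness).** The model satisfies $\|z_i\|\le R$ for all $i$, $\|W\|_{\rm op}\le W_{\max}$ and $|\hat b|\le B_0$, for fixed constants $R,W_{\max},B_0$.

### 3.2 Key Quantities and Proof Strategy

**Oracle and excess risk.** Put $m^\star_{ab}=\operatorname{logit}p_{ab}$, and let $S^\star$ have entries $s^\star_{ij}=m^\star_{c_ic_j}$. All entries of $S$ and $S^\star$ lie in $[-B,B]$, where

$$
B=\max\Big\{B_0+W_{\max}R^2,\ \max_{a,b}|m^\star_{ab}|,\ \log2\Big\}.
$$

Set $\mu_B=\sigma(B)(1-\sigma(B))$. Let $R^\dagger$ be the infimum of the risk over the encoder–decoder family. The optimization and approximation residuals are $\varepsilon_{\rm opt}=R^{\mathcal P}_{\mathcal H}(S)-R^\dagger$ and $\varepsilon_{\rm app}=R^\dagger-R^{\mathcal P}_{\mathcal H}(S^\star)$. Only their sum, the excess risk, enters the proof.

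**Geometric quantities.** Node $i$ has score profile $\tilde s_i=(s_{ij})_{j\in[n]}=\hat b\mathbf 1+ZWz_i$, and community $a$ has oracle prototype $\mu_a=(m^\star_{ac_j})_{j\in[n]}$. With $\|x\|_n=\|x\|/\sqrt n$, define

$$
e_i=\|\tilde s_i-\mu_{c_i}\|_n,\qquad
\Delta_s^2=\min_{a\ne b}\|\mu_a-\mu_b\|_n^2=\min_{a\ne b}\sum_c\pi_c(m^\star_{ac}-m^\star_{bc})^2,
$$

$$
\mathrm{MSE}_{\mathcal H}=\operatorname{avg}_{\mathcal H}(s_{ij}-s^\star_{ij})^2,\qquad
\mathrm{MSE}_{\rm full}=\frac1{n^2}\sum_{i,j}(s_{ij}-s^\star_{ij})^2=\frac1n\sum_ie_i^2.
$$

**Classifiers.** Any prototypes $\nu_1,\dots,\nu_K\in\mathbb R^n$ define the linear classifier

$$
h_\nu(z)=\arg\max_{a\in[K]}\Big\{(WZ^\top\nu_a)^\top z+\hat b\,\nu_a^\top\mathbf 1-\tfrac12\|\nu_a\|^2\Big\},\tag{1}
$$

with ties broken arbitrarily. Its error is $\operatorname{err}(h_\nu)=\frac1n\#\{i:h_\nu(z_i)\ne c_i\}$. The *oracle classifier* is $h^\star=h_\mu$.

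For the *plug-in classifier*, let $L_a$ be a uniformly random subset of $\mathcal C_a$ of size $m_a\ge1$. Write $L=\bigcup_aL_a$ and $m_{\min}=\min_am_a$, and set

$$
\hat\mu_a=\operatorname{avg}_{i\in L_a}\tilde s_i,\qquad
\hat h^{\rm plug}=h_{\hat\mu},\qquad
\eta_L=\max_a\|\hat\mu_a-\mu_a\|_n.
$$

**Three-step proof strategy.** The argument runs along the chain excess risk $\to\mathrm{MSE}_{\mathcal H}\to\mathrm{MSE}_{\rm full}\to$ error. It needs no concentration of the edge variables (Step 0 of Chen et al.). Assumption 1 is in force throughout, and the lemmas are proved in Apps. B–D.

**Lemma 2 (Step 1: risk → held-out error).** $\mathrm{MSE}_{\mathcal H}\le\frac2{\mu_B}(\varepsilon_{\rm opt}+\varepsilon_{\rm app})$.

**Lemma 3 (Step 2: held-out → full error).** With probability at least $1-e^{-nd}$ over $\mathcal H$, all models satisfying Assumption 1 simultaneously obey

$$
\mathrm{MSE}_{\rm full}\le\mathrm{MSE}_{\mathcal H}+\mathcal V_n,\qquad
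\mathcal V_n:=300B^2\sqrt{\frac d{\tau n}}+\frac{4B^2}n.
$$

*One integral covers every model.* Uniformity costs a volume ratio $2^{O(nd)}$, while Hoeffding's exponent is proportional to $\tau n^2$. Balancing the two gives the rate.

**Lemma 4 (Step 3: full error → classification error).** If $\eta:=\max_a\|\nu_a-\mu_a\|_n<\Delta_s/2$, then

$$
\operatorname{err}(h_\nu)\le\frac{4\,\mathrm{MSE}_{\rm full}}{(\Delta_s-2\eta)^2}.
$$

*One bound serves both classifiers.* The oracle has $\eta=0$. The plug-in classifier has $\eta=\eta_L$, which the next lemma controls.

**Lemma 5 (Prototype estimation).** Let $L$ be independent of the model, and put $\lambda_n=\log(2Kn)$ and $v=\mathrm{MSE}_{\rm full}/\pi_{\min}$. With probability at least $1-\frac1{2n}$,

$$
\eta_L\le\sqrt v+\sqrt{\frac{2v\lambda_n}{m_{\min}}}+\frac{4B\lambda_n}{3m_{\min}}.
$$

### 3.3 Main Results

**Theorem 6 (The guarantee of Chen, Wang and He, without the logarithm).** Let the trained model $(Z,W,\hat b)$ satisfy Assumption 1, with arbitrary dependence on $A$, $\mathcal H$ and further randomness. Suppose that $\Delta_s>0$ and that $L$ is independent of the model. Set

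$$
\mathcal E_n=\frac2{\mu_B}(\varepsilon_{\rm opt}+\varepsilon_{\rm app})+\mathcal V_n.
$$

For every $n\ge2$, both of the following hold on an event of probability at least $1-1/n$.

**Part I (Oracle).** $\operatorname{err}(h^\star)\le4\mathcal E_n/\Delta_s^2$.

**Part II (Plug-in).** The estimated prototypes satisfy

$$
\eta_L\le\sqrt{\frac{\mathcal E_n}{\pi_{\min}}}+\sqrt{\frac{2\mathcal E_n\lambda_n}{m_{\min}\pi_{\min}}}+\frac{4B\lambda_n}{3m_{\min}},
$$

and if $\eta_L<\Delta_s/2$, then $\operatorname{err}(\hat h^{\rm plug})\le4\mathcal E_n/(\Delta_s-2\eta_L)^2$.

*The original statement follows.* Chen et al. state these bounds with probability $1-3/n$ and with

$$
\mathcal V_n^{\rm stat}=C_1B^2\sqrt{\frac{d\log(nBRW_{\max})}{\tau n}}+\frac{4B^2}n
$$

in place of $\mathcal V_n$, for a universal constant $C_1$. By their convention (their App. A), $R$ and $W_{\max}$ inside the logarithm stand for $\max(R,1)$ and $\max(W_{\max},1)$. The logarithm is therefore at least $\log(2\log2)>1/4$, so $\mathcal V_n\le\mathcal V_n^{\rm stat}$ for $C_1=600$. Every bound above increases with $\mathcal E_n$, so Theorem 6 implies their theorem for all values of the parameters.

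## 4 Conclusion

The LP-to-classification guarantee follows from two scalar sampling inequalities and elementary convexity. The dependence of the trained model on the mask is handled by an exact averaging identity, at the cost of a volume ratio. That ratio is the only source of the dimension $d$ in the bound. App. F, which the proof does not use, shows how Grothendieck's inequality removes it.

## Appendix A: Two Classical Sampling Inequalities

Let $f$ be a fixed function on a finite set $X$, with values in an interval of length $M>0$. Let $J$ be a uniformly random subset of $X$ of size $m\ge1$, and put $Y=\operatorname{avg}_Jf-\operatorname{avg}_Xf$.

**Hoeffding's bound** (Hoeffding, 1963; see Bardenet and Maillard, 2015, Lemmas 1.1 and 1.3). For every real $\lambda$,

$$
\mathbb E\,e^{\lambda Y}\le\exp\Big(\frac{\lambda^2M^2}{8m}\Big).\tag{H}
$$

**Bernstein's bound** (Bardenet and Maillard, 2015, Prop. 1.4). If the variance of $f$ over $X$ is at most $v$, then for every $t>0$,

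$$
\mathbb P(Y\ge t)\le\exp\Big(-\frac{mt^2}{2v+2Mt/3}\Big).\tag{B}
$$

## Appendix B: Proof of Step 1 (Lemma 2)

The derivative $\sigma(s)-p_{c_ic_j}$ of $\ell(s;p_{c_ic_j})$ vanishes at $s^\star_{ij}$. The second derivative $\sigma(s)(1-\sigma(s))$ is at least $\mu_B$ on $[-B,B]$. By Taylor's theorem,

$$
\ell(s_{ij};p_{c_ic_j})-\ell(s^\star_{ij};p_{c_ic_j})\ge\tfrac12\mu_B(s_{ij}-s^\star_{ij})^2.
$$

The average of the left side over $\mathcal H$ is $\varepsilon_{\rm opt}+\varepsilon_{\rm app}$. ∎

## Appendix C: Proof of Step 2 (Lemma 3)

**(a) Two copies of the parameters.** For $\omega=(\beta,u_1,\dots,u_n,v_1,\dots,v_n)\in\mathbb R\times(\mathbb R^d)^{2n}$, put

$$
r_{ij}(\omega)=\beta+u_i^\top v_j-s^\star_{ij}/B.
$$

Let $\Omega$ be the set on which $|\beta|$ and all $\|u_i\|,\|v_j\|$ are at most $1$. Let $Q=\Omega\times\Omega\subset\mathbb R^D$, where $D=4nd+2\le5nd$. For $x=(\omega,\omega')\in\mathbb R^D$, define

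$$
f_x(i,j)=r_{ij}(\omega)\,r_{ij}(\omega'),\qquad
F(x)=\operatorname{avg}_{\mathcal I}f_x-\operatorname{avg}_{\mathcal H}f_x.
$$

A model satisfying Assumption 1 gives a point $\omega\in\Omega$ through $\beta=\hat b/B$, $u_i=z_i/R$ and $v_j=RWz_j/B$ (with $u_i=0$ if $R=0$). At this point $s_{ij}-s^\star_{ij}=Br_{ij}(\omega)$. The matrix $S-S^\star$ is symmetric, and its diagonal entries are at most $2B$ in absolute value. Hence

$$
\mathrm{MSE}_{\rm full}\le B^2\operatorname{avg}_{\mathcal I}f_{(\omega,\omega)}+\frac{4B^2}n
\le\mathrm{MSE}_{\mathcal H}+B^2\max_QF+\frac{4B^2}n.\tag{2}
$$

**(b) Averaging.** Fix $\mathcal H$ and $x\in Q$, and let $y$ be uniform on $x+Q$. Since $Q$ is a product of centered intervals and balls, the two scalar and $4n$ vector blocks of $y$ are independent, and their means are the blocks of $x$. The product $f_y(i,j)$ is affine in each block separately, so its mean is $f_x(i,j)$. By linearity, $F(y)$ has mean $F(x)$.

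Jensen's inequality and the inclusion $x+Q\subseteq2Q$ now give, for every $\lambda>0$,

$$
e^{\lambda F(x)}\le\frac1{\operatorname{vol}Q}\int_{x+Q}e^{\lambda F(y)}\,dy
\le\frac1{\operatorname{vol}Q}\int_{2Q}e^{\lambda F(y)}\,dy.\tag{3}
$$

The right side does not depend on $x$, so it also bounds $e^{\lambda\max_QF}$.

**(c) Expectation over the mask.** On $2\Omega$ we have $|r_{ij}|\le2+4+1=7$. For each $y\in2Q$, the function $f_y$ is therefore a fixed function with values in $[-50,50]$, and (H) gives $\mathbb E\,e^{\lambda F(y)}\le e^{1250\lambda^2/|\mathcal H|}$. Take expectations in (3) and use $\operatorname{vol}(2Q)=2^D\operatorname{vol}Q$:

$$
\mathbb E\,e^{\lambda\max_QF}\le2^De^{1250\lambda^2/|\mathcal H|}.
$$

Let $t=300\sqrt{d/(\tau n)}$ and $\lambda=|\mathcal H|t/2500$. Markov's inequality and $|\mathcal H|\ge\tau n^2/4$ yield

$$
\mathbb P\Big(\max_QF\ge t\Big)\le2^De^{-|\mathcal H|t^2/5000}\le2^{5nd}e^{-4.5nd}\le e^{-nd},
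$$

because $5\log2<3.5$. Together with (2), this proves the lemma. ∎

## Appendix D: Proof of Step 3 (Lemma 4) and Prototype Estimation (Lemma 5)

*Proof of Lemma 4.* At $z=z_i$, the expression maximized in (1) equals

$$
\nu_a^\top\tilde s_i-\tfrac12\|\nu_a\|^2=\tfrac12\|\tilde s_i\|^2-\tfrac12\|\tilde s_i-\nu_a\|^2.
$$

Thus $h_\nu$ selects a prototype nearest to $\tilde s_i$. If it selects $b\ne c_i$, then $\|\tilde s_i-\nu_b\|_n\le\|\tilde s_i-\nu_{c_i}\|_n\le e_i+\eta$, and so

$$
\Delta_s\le\|\mu_{c_i}-\tilde s_i\|_n+\|\tilde s_i-\nu_b\|_n+\|\nu_b-\mu_b\|_n\le2e_i+2\eta.
$$

Each misclassified node therefore contributes at least $(\Delta_s-2\eta)^2/4$ to $\sum_ie_i^2=n\,\mathrm{MSE}_{\rm full}$. ∎

*Proof of Lemma 5.* Condition on the model. The numbers $e_i\in[0,2B]$ are then fixed, and each $L_a$ is still uniform. Since $\operatorname{avg}_{\mathcal C_a}e_i^2\le v$, the $e_i$ have mean at most $\sqrt v$ and variance at most $v$ over $\mathcal C_a$. The number

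$$
t_a=\sqrt{\frac{2v\lambda_n}{m_a}}+\frac{4B\lambda_n}{3m_a}
$$

satisfies $m_at_a^2\ge\lambda_n(2v+4Bt_a/3)$. By the triangle inequality and (B) with $M=2B$,

$$
\|\hat\mu_a-\mu_a\|_n\le\operatorname{avg}_{L_a}e_i\le\sqrt v+t_a,
$$

except with probability at most $e^{-\lambda_n}=1/(2Kn)$. Sum these probabilities over the $K$ communities and use $m_a\ge m_{\min}$. ∎

## Appendix E: Proof of Theorem 6

The events of Lemmas 3 and 5 hold together with probability at least $1-e^{-nd}-\frac1{2n}\ge1-\frac1n$. On their intersection, Lemmas 2 and 3 give $\mathrm{MSE}_{\rm full}\le\mathcal E_n$ for the trained model, since Lemma 3 covers all bounded models at once.

Lemma 4 with $\nu=\mu$ gives Part I. Lemma 5 with $v\le\mathcal E_n/\pi_{\min}$ gives the bound on $\eta_L$, and Lemma 4 with $\nu=\hat\mu$ gives the rest of Part II. ∎

## Appendix F: Removing the Dimension

This appendix is not needed for Theorem 6. It combines the two copies of App. C with the sign-matrix reduction of Srebro and Shraibman (2005). That reduction uses Grothendieck's inequality, whose constant is below $2$: if all $\|u_i\|,\|v_j\|\le1$, then the matrix $(u_i^\top v_j)$ lies in $2\operatorname{conv}\{\xi\zeta^\top:\xi,\zeta\in\{\pm1\}^n\}$.

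Adding the bias, we can write $S/B=\mathbb E[3\xi\zeta^\top]$ for some random sign vectors $(\xi,\zeta)$. With an independent copy $(\xi',\zeta')$,

$$
(s_{ij}-s^\star_{ij})^2=B^2\,\mathbb E\big[(3\xi_i\zeta_j-s^\star_{ij}/B)(3\xi'_i\zeta'_j-s^\star_{ij}/B)\big].
$$

As a function on $\mathcal I$, the product in brackets does not involve $\xi_n,\xi'_n,\zeta_1,\zeta'_1$. It thus belongs to a fixed family of at most $16^{n-1}$ functions, each with values in $[-9,16]$.

By (H) and Markov's inequality, the average of one such function over $\mathcal I$ exceeds its average over $\mathcal H$ by more than $50/\sqrt{\tau n}$ with probability at most $e^{-8|\mathcal H|/(\tau n)}\le e^{-4(n-1)}$. A union bound over the family costs $(16e^{-4})^{n-1}\le1/n$. Outside this event, averaging over the signs gives the same comparison for every $(s_{ij}-s^\star_{ij})^2/B^2$. The diagonal is handled as in (2). Consequently, Theorem 6 also holds with probability at least $1-2/n$ when $\mathcal V_n$ is replaced by

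$$
\frac{50B^2}{\sqrt{\tau n}}+\frac{4B^2}n.
$$
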